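\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Separating the $k$-Support Norm from the Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much the $k$-support norm can improve on the elastic net for a given Gaussian distribution of features. The two norms differ by less than a factor of $\sqrt2$. Nevertheless, we construct standardized features on which $k$-support regularization learns every $k$-sparse unit predictor from $O(\log d)$ examples, while the elastic net needs $\Omega(k\log d)$ examples however it is tuned. The same separation holds with the two methods exchanged. At accuracy $\eps$, the largest ratio between their sample complexities is of order $k+1/\eps$ in either direction.
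\end{abstract}

\section{Introduction}

A convex regularizer is often judged by how tightly its unit ball encloses the predictors we wish to learn. For the class
\[
S_k:=\{w\in\R^d \mid \|w\|_0\le k,\ \|w\|_2\le1\},
\]
the tightest choice is the $k$-support norm $\|\cdot\|^{sp}_k$ of Argyriou, Foygel and Srebro \cite{afs}, whose unit ball is the convex hull of $S_k$. They compare it with the elastic net \cite{zh}, written as the norm $\|w\|^{el}_k=\max\{\|w\|_2,\|w\|_1/\sqrt k\}$, and prove that
\[
\|\cdot\|^{el}_k\le\|\cdot\|^{sp}_k\le\sqrt2\,\|\cdot\|^{el}_k\qquad\text{for every }k.
\]
Norm-based sample complexity guarantees for the two methods therefore agree within a factor of two. On this basis, \cite{afs} recommends replacing the elastic net by the $k$-support norm, and anticipates only a modest gain from doing so.

But this compares upper bounds. A learner faces one distribution of features, on which either method may do far better than its guarantee. In this paper we ask how large the gain can really be, and whether it can turn into a loss.

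\paragraph{Sample complexity on a given distribution.}
Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma_{jj}=1$ for all $j$, and let the response be $\lb w^*,x\rb$ plus independent $\mathcal N(0,1)$ noise. The excess risk is $\risk(w)=(w-w^*)^\top\Sigma(w-w^*)$. Given $n$ training examples $(X,y)$, both methods solve
\begin{equation}\label{eq:est}
\min\Big\{\frac1{2n}\|Xw-y\|_2^2+R(w) : w\in\R^d\Big\},
\end{equation}
with $R$ taken from one of two families:
\begin{align*}
sp:&\quad R=\tfrac{\lambda_2}2(\|\cdot\|^{sp}_\kappa)^2, &&\lambda_2>0,\ \kappa\in\{1,\dots,d\},\\
el:&\quad R=\lambda_1\|\cdot\|_1+\tfrac{\lambda_2}2\|\cdot\|_2^2, &&\lambda_1,\lambda_2\ge0,\text{ not both zero}.
\end{align*}
As prescribed in \cite{afs}, the index $\kappa$ is tuned and need not equal the sparsity $k$.

A \emph{tuning rule} knows $\Sigma,k,\eps$, sees $n$ training and $n$ validation examples, selects $R$, and returns a minimizer of \eqref{eq:est}. For $F\in\{sp,el\}$, let $N_F(\eps)$ be the least $N\ge1$ such that, for every $n\ge N$, some tuning rule for $F$ attains $\risk\le\eps$ with probability at least $3/4$ for \emph{every} $w^*\in S_k$. Define $N_*(\eps)$ in the same way, allowing arbitrary estimators based on the $2n$ examples. Clearly $N_*\le N_F$.

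\paragraph{The size of the gap.}
In Section \ref{sec:sep} we construct two distributions, with $d$ polynomial in $k/\eps$, on which
\[
\begin{array}{lll}
\text{(a)}& N_{sp}=O\big(\log(k/\eps)/\eps\big), & N_{el}=\Omega\big(k\log(k/\eps)/\eps\big),\\[2pt]
\text{(b)}& N_{sp}=O\big(k\log(k/\eps)/\eps\big), & N_{el}=\Omega\big(k/\eps^2\big),
\end{array}
\]
and two more on which $sp$ and $el$ are exchanged. The upper bounds use ordinary validation over a grid, and the lower bounds hold even if an oracle who knows $w^*$ chooses both parameters. For fixed $\eps$, (a) is an exponential separation.

In Section \ref{sec:conv} we show that these examples are extremal. On every $\Sigma$, both methods are within a factor $O((k+1/\eps)\log(d/\eps))$ of $N_*(\eps/4)$.

\paragraph{Related Work}
Error bounds for the $k$-support norm with independent Gaussian features are given in \cite{ccb}. For particular targets, recovery conditions for the elastic net \cite{jy} and for an iterative $k$-support method \cite{irksn} can hold when those for the Lasso fail. On the other hand, the $k$-support norm cannot exactly recover all $k$-sparse vectors from fewer than $d$ measurements when $k\ge2$ \cite{tg}. We know of no earlier result separating the sample complexities of the two tuned methods.

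The Lasso can be forced to a slow prediction rate \cite{fs,dhl}, as can every convex coordinate-separable penalty \cite{zwj}. These results compare convex methods with subset selection, and do not distinguish our two families. Pathak and Ma \cite{pm} defeat every tuning of the Lasso by placing a weak relevant feature among strong irrelevant ones, and we borrow this device for one part of our construction. Kur and Bizeul \cite{kb} observe that equivalent norms, namely $\ell_1$ and $\ell_p$ with $p$ near $1$, can give minimum norm interpolators with different errors. Our separation concerns entire regularization paths, and the better method succeeds on all of $S_k$.

Our starting point is the known relation between the $k$-support norm and the reverse Huber penalty of Owen \cite{owen}; see \cite{pwe}, and \cite{mps} for the underlying variational formula.

\section{Hard and Soft Thresholding}\label{sec:thr}

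From now on $\|\cdot\|$ is the Euclidean or operator norm. We write $\Sigma=A^\top A$, so that
\[
X=GA,\qquad y=Xw^*+z,\qquad \risk(w)=\|A(w-w^*)\|^2,
\]
where $G$ and $z$ have independent $\mathcal N(0,1)$ entries. We let $Z$ denote a standard Gaussian vector and $\Pi_V$ the orthogonal projection onto $V$. Besides elementary tail bounds, we use three standard facts.
\begin{itemize}
\item[(F1)] For every bounded symmetric set $T$,
$\E\sup_{e\in T}\big|\|Ge\|-\sqrt n\|e\|\big|\le C\,\E\sup_{e\in T}\lb Z,e\rb$ \cite{lmpv}.
\item[(F2)] For $m\ge n$, all singular values of a standard Gaussian $m\times n$ matrix are within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2\exp(-t^2/2)$ \cite{ds}.
\item[(F3)] For $D$ i.i.d.\ points in $\R^m$, the largest difference between the empirical and true probabilities of a half-space has expectation at most $C\sqrt{m/D}$ \cite[Sec.~8.3]{ver}.
\end{itemize}

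\subsection{Optimality Conditions}

Given $\lambda_1,\lambda_2\ge0$, let $g_{el}$ and $g_{sp}$ be the even convex functions that vanish at $0$ and satisfy, for $t>0$,
\[
g_{el}'(t)=\lambda_1+\lambda_2t,\qquad g_{sp}'(t)=\max\{\lambda_1,\lambda_2t\}.
\]

\begin{lemma}\label{lem:kkt}
Let $R$ belong to the family $F$ and let $\psi\in\partial R(w)$. Then $\psi_j\in\partial g_F(w_j)$ for all $j$, where for $F=sp$ we take $\lambda_1$ to be the $\kappa$-th largest of the $|\psi_j|$.
\end{lemma}

\begin{proof}
Only $F=sp$ needs proof. The dual of $\|\cdot\|^{sp}_\kappa$ is the $\ell_2$ norm of the $\kappa$ entries of largest magnitude \cite{afs}, so the conjugate of $R$ is
\begin{equation}\label{eq:conj}
R^*(\psi)=\frac1{2\lambda_2}\max_{|I|=\kappa}\sum_{j\in I}\psi_j^2 .
\end{equation}
Since $w\in\partial R^*(\psi)$, we have $\lambda_2w_j=\pi_j\psi_j$, where $\pi$ is a convex combination of indicators of maximizing sets. Thus $\pi_j=1$ if $|\psi_j|>\lambda_1$, $\pi_j=0$ if $|\psi_j|<\lambda_1$, and $\pi_j\in[0,1]$ otherwise. In each case $\psi_j\in\partial g_{sp}(w_j)$.
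\end{proof}

So $\lambda_2w$ is a soft thresholding of $\psi$ for the elastic net, and a hard thresholding for the $k$-support norm. Three coordinates suffice to tell these apart. Put
\[
u=(3,2,1),\qquad v^{sp}=(3,2,0),\qquad v^{el}=(5,3,1),\qquad\gamma=1/200 .
\]
For $\lambda_1,\lambda_2>0$, and with $t_{sp}=1$ and $t_{el}=2$, we have
\begin{equation}\label{eq:match}
t_F\lambda_1u_j\in\partial g_F\big(v_j^F\lambda_1/\lambda_2\big),\qquad j=1,2,3 .
\end{equation}
Neither family can imitate the other's profile, even approximately.

\begin{lemma}\label{lem:prof}
Let $\{F,F'\}=\{sp,el\}$, and let $g_{F'}$ have parameters $(\lambda_1,\mu)$ with $\Lambda:=\lambda_1+\mu>0$. There is no $t\in\R$ such that, for each $j=1,2,3$, the number $tu_j$ is within $\gamma\Lambda$ of the interval $\partial g_{F'}([v^F_j-\gamma,v^F_j+\gamma])$.
\end{lemma}

\begin{proof}
Suppose there is. If $F'=el$, then
\[
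|3t-\lambda_1-3\mu|\le2\gamma\Lambda,\qquad|2t-\lambda_1-2\mu|\le2\gamma\Lambda,\qquad t\le\lambda_1+2\gamma\Lambda .
\]
The first two inequalities give $\lambda_1\le10\gamma\Lambda$ and $|t-\mu|\le4\gamma\Lambda$. The third then gives $\mu\le16\gamma\Lambda$. Hence $\Lambda\le26\gamma\Lambda$, which is false.

If $F'=sp$, let $h_j=\max\{\lambda_1,\mu v_j^{el}\}$. Then $|tu_j-h_j|\le2\gamma\Lambda\le4\gamma h_3$, so $h_1\le(3+16\gamma)h_3$ and $h_2\ge(2-12\gamma)h_3>\lambda_1$. The last inequality forces $h_2=3\mu$ and $h_1=5\mu$. But $5/3>(3+16\gamma)/(2-12\gamma)$.
\end{proof}

\subsection{A Risk Bound}

All our upper bounds follow from one form of the usual basic inequality.

\begin{lemma}\label{lem:risk}
Let $0<\omega\le1/6$, let $\nu$ be a seminorm, and let
\[
W=\E\sup\{\lb Z,e\rb:\omega\|e\|+\nu(e)\le1\}.
\]
Suppose that a fixed $\bar w$ satisfies $\|A(\bar w-w^*)\|\le\omega$ and that, for every $w$,
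\begin{equation}\label{eq:grow}
R(w)-R(\bar w)\ge\nu(e)-\omega\|e\|-\omega^2,\qquad e=A(w-\bar w).
\end{equation}
If $n\ge CW^2$, then with probability at least $0.9$ every minimizer of \eqref{eq:est} has $\risk\le(112\omega)^2$.
\end{lemma}

\begin{proof}
Write $Q=\|Ge\|/\sqrt n$, and note that $G^\top z$ is distributed as $\|z\|Z$. By (F1), Markov's inequality and homogeneity, with probability at least $0.9$ we have $\|GA(\bar w-w^*)\|\le10\omega\sqrt n$ and, for all $e$,
\[
\max\big\{|Q-\|e\||,\ |\lb z,Ge\rb|/n\big\}\le\tfrac12\big(\omega\|e\|+\nu(e)\big).
\]
In particular $\|e\|\le2Q+\nu(e)$. Let $w$ be a minimizer. Comparing its objective with that of $\bar w$ and using \eqref{eq:grow},
\[
\tfrac12Q^2+\tfrac12\nu(e)\le10\omega Q+\tfrac32\omega\|e\|+\omega^2\le13\omega Q+\tfrac14\nu(e)+\omega^2 .
\]
Thus $Q\le27\omega$ and $\nu(e)\le342\omega^2\le57\omega$, so $\|e\|\le111\omega$.
\end{proof}

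\section{Separating the Two Methods}\label{sec:sep}

\begin{theorem}\label{thm:sep}
For every $K\ge1$ there are $c,C,\eps_0>0$ such that the following holds. Let $k\ge4$, $\eps\le\eps_0$ and $L=\log(k/\eps)$, and let $(F,F')$ be either $(sp,el)$ or $(el,sp)$. There are correlation matrices of dimension $d\le(k/\eps)^C$ on which, respectively,
\begin{itemize}
\item[(a)] $N_F(\eps/K)\le CL/\eps$ \ and \ $N_{F'}(\eps)\ge ckL/\eps$;
\item[(b)] $N_F(\eps/K)\le CkL/\eps$ \ and \ $N_{F'}(\eps)\ge ck/\eps^2$.
\end{itemize}
The upper bounds are attained by validation over a fixed grid of polynomial size. For the lower bounds, there is one $w^*\in S_k$ such that, at each $n$ below the bound, with probability at least $0.9$, every minimizer for every penalty in $F'$ has $\risk>\eps$.
\end{theorem}

The construction has two kinds of features. The \emph{visible} ones carry the signal of any target in $S_k$, apart from one common direction. The \emph{faint} ones carry almost none of it, but they have many copies, so a dense predictor can rebuild the signal from them at a small cost in $\ell_2$ norm. We arrange that an accurate learner must use an $\ell_2$ penalty heavy enough to switch off the visible features. Rebuilding the signal then requires the profile $v^F$, which only the family $F$ can produce.

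\subsection{The Features}

Throughout this section $\eps_0$ is sufficiently small in terms of $K$. Set
\[
\omega=\frac{\sqrt{\eps/K}}{250},\quad a=\frac{200\sqrt\eps}{\gamma},\quad q=2\Big\lfloor\frac k4\Big\rfloor,\quad\delta=\frac a{\sqrt q},\quad\eta=\frac\omega{12\sqrt k},
\]
so that $\eta\le\delta\le1/2$. The two cases differ in the parameters
\[
(s,\sigma,k_0)=(\omega/5,\sqrt L,1)\ \text{ in (a)},\qquad(s,\sigma,k_0)=(1,1/2,k)\ \text{ in (b)}.
\]
Let $\theta=\omega/(3\sqrt{k_0})$ and $m=\lfloor c_1qs^2\sigma^2/a^4\rfloor$, where $c_1$ is an absolute constant fixed in Section \ref{sec:lower}. Then $m\asymp kL/\eps$ in (a) and $m\asymp k/\eps^2$ in (b), with constants depending on $K$. In both cases $a^2m\ge1$.

The columns of $A$ lie in a space with orthonormal basis $f,p_0,\dots,p_3,b_0,\dots,b_m$. Let $H=\spn\{b_1,\dots,b_m\}$ and $H_0=\spn\{p_0,\dots,p_3,b_0\}$. We need vectors $\phi_1,\dots,\phi_D\in H$ of norm at most $1$ such that
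\begin{equation}\label{eq:frame}
\sum_{j=1}^D\Big(|\lb\phi_j,\rho\rb|-\frac{\sigma\|\rho\|}{\sqrt m}\Big)_+^2\ \ge\ \frac k{s^2}\|\rho\|^2\qquad\text{for all }\rho\in H .
\end{equation}
Note that this forces $\sigma\le\sqrt m$. In case (b) we take $4k$ copies of each of $b_1,\dots,b_m$, and \eqref{eq:frame} follows from the triangle inequality. In case (a) we use the next lemma, noting that $k/s^2\le(k/\eps)^2$.

\begin{lemma}\label{lem:frame}
Let $\sigma=\sqrt L$, $kL/\sqrt\eps\le m\le(k/\eps)^3$ and $D=\lceil(k/\eps)^{24}\rceil$. There are $\phi_1,\dots,\phi_D\in H$ for which the left side of \eqref{eq:frame} is at least $(k/\eps)^2\|\rho\|^2$, and $\|\sum_jt_j\phi_j\|\le\|t\|$ for every $k$-sparse $t$.
\end{lemma}

\begin{proof}
Take $\phi_j=Z_j/(2\sqrt m)$, with $Z_j$ independent standard Gaussian vectors in $H$. By (F2), the second property fails with probability at most $2D^k\exp(-m/8)<1/4$.

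For a unit vector $\rho$, the half-space $\{\lb Z,\rho\rb\ge4\sqrt L\}$ has probability at least $\exp(-9L)$. By (F3), with probability at least $3/4$, every such half-space contains at least $D\exp(-9L)/2$ of the $Z_j$. Each of these contributes at least $1/m$ to the sum, which is therefore at least $(k/\eps)^{12}/2$.
\end{proof}

Features come in \emph{groups}. A group with \emph{core} $\chi\perp f$ and even size $M_\chi$ consists of $M_\chi/2$ copies of each of the two unit columns
\[
\chi\pm h_\chi f,\qquad h_\chi=\sqrt{1-\|\chi\|^2}.
\]
The direction $f$ serves only to standardize the features. Write $v=v^F$ and
\[
\chi_j=u_jp_0+\delta p_j\quad(j=1,2,3),\qquad\chi_*=\textstyle\sum_jv_j\chi_j ,
\]
so that $\|\chi_j\|\le4$ and $\|\chi_*\|\le23$. The matrix $A$ has one group for each core in the following table.
\begin{center}
\begin{tabular}{|l|c|l|c|}
\hline
& Type & Cores & Group size\\\hline
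visible & 1 & $\chi_*/30$ & $q$\\
& 2 & $\delta b_0$ & $q$\\
& 3 & $s\phi_1,\dots,s\phi_D$ & $2$\\\hline
faint & 4 & $\eta\chi_1,\eta\chi_2,\eta\chi_3$ & $M$\\
& 5 & $\eta b_0,\ \eta\phi_1,\dots,\eta\phi_D$ & $M'$\\
& 6 & $0$ & $M'$\\\hline
\end{tabular}
\end{center}
There are $d_0=2q+2D$ visible features. We let $M$ and $M'$ be the least even integers with
\begin{equation}\label{eq:M}
M\ge\frac{2(d_0+1)m\sqrt k}{\eta^2\theta\omega^2},\qquad M'\ge\frac{100kM}{\omega^2}.
\end{equation}
Then $\Sigma=A^\top A$ has unit diagonal and $d\le(k/\eps)^C$.

\subsection{Every Tuning of $F'$ Fails}\label{sec:lower}

Let $w^*$ equal $1/\sqrt{2q}$ on the features of types 1 and 2, and $0$ elsewhere. Then $w^*\in S_k$ and
\[
Aw^*=\alpha_0\chi_*+\frac a{\sqrt2}\,b_0,\qquad\alpha_0=\frac{\sqrt{q/2}}{30}.
\]
We first show that an accurate solution needs a dual vector with an unusually large component in $H_0$.

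\begin{proposition}\label{prop:det}
Let $R$ belong to $F'$, let $A^\top\rho\in\partial R(w)$, and suppose that $e=A(w-w^*)$ has $\|e\|\le\sqrt\eps$. Put $P=\|\Pi_{H_0}\rho\|$ and $r=\|\Pi_H\rho\|/\sqrt m$. If $r>0$, then $\delta P>\gamma s\sigma r$.
\end{proposition}

\begin{proof}
Suppose instead that $\delta P\le\gamma s\sigma r$. We use only the coordinatewise inclusions of Lemma \ref{lem:kkt}, with $g=g_{F'}$. The set of points at which a given number is a subgradient of $g$ is an interval, so we may average $w$ over identical columns. Each group then has two coefficients $w^\pm=w^0\pm w^\Delta$, and
\[
\lb\chi,\rho\rb\pm h_\chi\lb f,\rho\rb\in\partial g(w^\pm).
\]
If $\lb f,\rho\rb=0$, we may also replace $w^\pm$ by $w^0$ in every group, which only removes the $f$-component of $e$. Otherwise, monotonicity of $\partial g$ shows that all nonzero $w^\Delta$ have the sign of $\lb f,\rho\rb$. Since $\lb e,f\rb$ is the sum of $M_\chi h_\chi w^\Delta$ over groups, in both cases
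\begin{equation}\label{eq:diff}
M_\chi h_\chi|w^\Delta|\le\sqrt\eps\qquad\text{in every group.}
\end{equation}

Every element of $\partial g(t)$ is within $\lambda_1$ of $\lambda_2t$, and $\partial g$ is odd and monotone. Hence
\begin{equation}\label{eq:mean}
|\lb\chi,\rho\rb-\lambda_2w^0|\le\lambda_1,\qquad w^0\lb\chi,\rho\rb\ge0,
\end{equation}
and so $(|\lb\chi,\rho\rb|-\lambda_1)_+^2\le\lambda_2w^0\lb\chi,\rho\rb$. We sum this over the features whose cores lie in $H$. As $\Pi_HAw=\Pi_He$, we obtain
\begin{equation}\label{eq:noise}
2\sum_j\big(s|\lb\phi_j,\rho\rb|-\lambda_1\big)_+^2+M'\sum_j\big(\eta|\lb\phi_j,\rho\rb|-\lambda_1\big)_+^2\le\lambda_2\sqrt\eps\,\|\Pi_H\rho\| .
\end{equation}

\emph{Step 1: $\lambda_1$ is small.}
We have $\lb Aw,b_0\rb\ge a/\sqrt2-\sqrt\eps>2\sqrt\eps$. So one of the two groups with core $\delta b_0$ or $\eta b_0$ has $M_\chi\|\chi\|w^0>\sqrt\eps$. Since $\|\chi\|\le h_\chi$, \eqref{eq:diff} gives $w^0>|w^\Delta|$. Both $w^\pm$ are then positive, so
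\[
\lambda_1\le\lb\chi,\rho\rb\le\delta P\le s\sigma r .
\]

\emph{Step 2: $\lambda_2$ switches off type 1.}
By Step 1, \eqref{eq:frame} and the first sum in \eqref{eq:noise}, we have $\lambda_2\ge k\|\Pi_H\rho\|/\sqrt\eps$. Also $\delta P\le\sigma r\le\|\Pi_H\rho\|$. For the group of type 1, \eqref{eq:mean} now gives
\[
|w^0|\le\frac{2P}{\lambda_2}\le\frac{2\sqrt\eps}{\delta k}.
\]
Its core thus contributes $\alpha_1\chi_*$ to $Aw$, where $|\alpha_1|=q|w^0|/30\le\alpha_0/2$. Put $\alpha=\alpha_0-\alpha_1$, so that $\alpha\ge\sqrt q/85$.

\emph{Step 3: type 4 has a forbidden profile.}
From $\alpha\ge\sqrt q/85$ we get $\sqrt\eps/(\alpha\delta)\le\gamma/2$. Rescale the coefficients of the $j$-th group of type 4 as $t_j^\pm=\eta Mw_j^\pm/\alpha$, with mean $t_j^0$. Then $\lb e,p_j\rb=\alpha\delta(t_j^0-v_j)$, so $|t_j^0-v_j|\le\gamma/2$. By \eqref{eq:diff} and $\eta\le h_\chi$, we also have $|t_j^\pm-t_j^0|\le\sqrt\eps/\alpha\le\gamma/2$. Let $\tilde g$ be $g_{F'}$ with parameters $\lambda_1$ and $\mu=\lambda_2\alpha/(\eta M)$. Averaging the two inclusions of the group gives
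\begin{equation}\label{eq:gad}
\eta\lb p_0,\rho\rb u_j+\eta\delta\lb p_j,\rho\rb\in\partial\tilde g\big([v_j-\gamma,v_j+\gamma]\big).
\end{equation}

If $\lambda_1<\eta\sigma r$, then \eqref{eq:frame} and the second sum in \eqref{eq:noise} give $\lambda_2\ge M'\eta^2\|\Pi_H\rho\|/\sqrt\eps$. Since $M'\ge M$ and $\alpha\ge\sqrt\eps$, it follows that $\mu\ge\eta\|\Pi_H\rho\|\ge\eta\sigma r$. In all cases, therefore, $\Lambda=\lambda_1+\mu\ge\eta\sigma r>0$. The second term in \eqref{eq:gad} has magnitude at most $\eta\delta P\le\gamma\Lambda$, contradicting Lemma \ref{lem:prof}.
\end{proof}

It remains to show that a small sample cannot supply such a dual vector.

\begin{proof}[{\bf Proof of the lower bounds in Theorem \ref{thm:sep}}]
Let $n\le m/4$. Let $G_H$ and $G_0$ be the $n\times m$ and $n\times5$ blocks of $G$ corresponding to $H$ and $H_0$. By (F2) and elementary Gaussian estimates, there is an absolute constant $C_0$ such that, with probability at least $0.9$,
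\begin{gather*}
\|G_H^\top\zeta\|\ge\tfrac14\sqrt m\|\zeta\|\ \text{ for all }\zeta\in\R^n,\qquad\|G\|\le C_0\sqrt m,\\
\|G_0\|\le C_0\sqrt n,\qquad\|G_0^\top z\|\le C_0\sqrt n,\qquad\|z\|\ge\sqrt n/C_0 .
\end{gather*}
On this event, suppose that some minimizer $w$ for some $R$ in $F'$ has $\|e\|\le\sqrt\eps$. Let $\zeta=z-Ge$ be its residual and $\rho=G^\top\zeta/n$, so that $A^\top\rho\in\partial R(w)$. Since $\|Aw^*\|>\sqrt\eps$, we have $w\ne0$. Then $\lb A^\top\rho,w\rb\ge R(w)>0$, so $\zeta\neq0$. Hence
\[
r\ge\frac{\|\zeta\|}{4n}>0,\qquad\frac Pr\le\frac{4\|G_0^\top\zeta\|}{\|\zeta\|}.
\]

We have $\|Ge\|\le C_0\sqrt{m\eps}$. If $\|Ge\|\le\|z\|/2$, then $\|\zeta\|\ge\sqrt n/(2C_0)$ and $\|G_0^\top\zeta\|\le C_0\sqrt n(1+\|Ge\|)$. Otherwise $\sqrt n\le2C_0\|Ge\|$, and $\|G_0^\top\zeta\|/\|\zeta\|\le\|G_0\|\le2C_0^2\|Ge\|$. Since $\sqrt\eps\le a$ and $a^2m\ge1$, both cases give $P/r\le C_1a\sqrt m$ for an absolute constant $C_1$. With $c_1=(\gamma/C_1)^2$,
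\[
\delta P/r\le C_1a^2\sqrt{m/q}\le\gamma s\sigma ,
\]
which contradicts Proposition \ref{prop:det}.
\end{proof}

\subsection{The Family $F$ Learns Every Target}\label{sec:upper}

\begin{proof}[{\bf Proof of the upper bounds in Theorem \ref{thm:sep}}]
Let $w^*\in S_k$ be arbitrary. We verify the hypotheses of Lemma \ref{lem:risk}.

\emph{Step 1: a faint representation of $w^*$.}
Since $\|w^*\|_1\le\sqrt k$, the faint cores contribute a vector of norm at most $4\eta\sqrt k=\omega/3$ to $Aw^*$. In case (a), the cores of type 3 contribute at most $\sqrt2s\le\omega/3$, by Lemma \ref{lem:frame}. Discard these contributions. Then move the coefficient of $\chi_*$ to a nearest nonzero multiple $\alpha$ of $\omega/100$, which costs at most $\omega/3$ more. We find that $Aw^*$ is within $\omega$ of
\begin{equation}\label{eq:rep}
\alpha\chi_*+\sum_{i\in T}\beta_ib_i+\beta'f,\qquad\frac\omega{100}\le|\alpha|\le\sqrt k,\quad\|\beta\|,|\beta'|\le\sqrt k .
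\end{equation}
Here $T=\{0\}$ in case (a), while $0\in T$ and $|T|\le k+1$ in case (b).

Let $\bar w$ equal $\alpha v_j/(\eta M)$ on the $j$-th group of type 4. For each $i\in T$, let it equal $\beta_i/(\eta M')$ on one group with core $\eta b_i$. Let it equal $\pm\beta'/M'$ on the columns $\pm f$ of type 6, and zero elsewhere. Then $A\bar w$ is the vector \eqref{eq:rep}. Choose
\[
\lambda_1=\eta\theta,\qquad\lambda_2=\frac{\eta^2\theta M}{|\alpha|},\qquad\kappa=\Big\lceil\sum_j\pi_j\Big\rceil,\quad\text{where }\pi_j=\min\Big\{1,\frac{\lambda_2|\bar w_j|}{\lambda_1}\Big\}.
\]
Let $R$ have parameters $(\lambda_1,\lambda_2)$ if $F=el$, and $(\lambda_2,\kappa)$ if $F=sp$.

\emph{Step 2: a dual vector.}
Let $U=\spn\{b_i:i\notin T\}$ and
\[
\nu(e)=\max\{\lb\xi,e\rb:\xi\in U,\ |\lb\phi_j,\xi\rb|\le\theta\text{ for all }j\}.
\]
By \eqref{eq:frame}, every feasible $\xi$ has $\|\xi\|\le2\theta\sqrt m$. Given $w$, let $\xi$ attain the maximum for $e=A(w-\bar w)$, and put
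\[
\rho=\xi+\theta\sum_{i\in T}\sign(\beta_i)b_i+t_F\theta\sign(\alpha)p_0,\qquad\psi=A^\top\rho .
\]
Then $\|\rho-\xi\|\le\theta\sqrt{k_0+5}\le\omega$, $\|\rho\|^2\le m$, and $|\lb\phi_j,\rho\rb|\le\theta$ for all $j$. By the Fenchel--Young inequality,
\[
R(w)-R(\bar w)\ge\lb\rho,e\rb-\Gamma\ge\nu(e)-\omega\|e\|-\Gamma,
\]
where $\Gamma=R(\bar w)+R^*(\psi)-\lb\psi,\bar w\rb$. So \eqref{eq:grow} will follow from $\Gamma\le\omega^2$.

\emph{Step 3: the duality gap.}
Let $\Gamma_j=g_F(\bar w_j)+g_F^*(\psi_j)-\psi_j\bar w_j$. For $F=el$ we have $\Gamma=\sum_j\Gamma_j$. For $F=sp$, direct calculation gives (with $0/0=0$)
\[
g_{sp}(\bar w_j)=\frac{\lambda_2\bar w_j^2}{2\pi_j}+\frac{\pi_j\lambda_1^2}{2\lambda_2},\qquad g_{sp}^*(t)=\frac{(t^2-\lambda_1^2)_+}{2\lambda_2}.
\]
By \eqref{eq:conj}, every $\psi'$ satisfies
\[
\frac1{2\lambda_2}\sum_j\pi_j(\psi_j')^2\le R^*(\psi')\le\frac{\kappa\lambda_1^2}{2\lambda_2}+\sum_jg_{sp}^*(\psi_j').
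\]
Conjugating the left inequality gives $R(\bar w)\le\sum_j\lambda_2\bar w_j^2/(2\pi_j)$. Hence, for both families,
\begin{equation}\label{eq:gap}
\Gamma\le\Big(\kappa-\sum_j\pi_j\Big)\frac{\lambda_1^2}{2\lambda_2}+\sum_j\Gamma_j .
\end{equation}

On visible features $\bar w_j=0$, so $\Gamma_j\le\psi_j^2/(2\lambda_2)\le m/(2\lambda_2)$. On type 4, $\Gamma_j=0$ by \eqref{eq:match}. On type 5, we have $|\psi_j|\le\lambda_1$ and $\psi_j\bar w_j=\lambda_1|\bar w_j|$, so $\Gamma_j\le\lambda_2\bar w_j^2/2$, because $g_{sp}\le g_{el}$. On type 6, $\psi_j=0$ and $\Gamma_j\le\lambda_1|\bar w_j|+\lambda_2\bar w_j^2/2$. Altogether,
\[
\Gamma\le\frac{(d_0+1)m}{2\lambda_2}+\lambda_1\sqrt k+\frac{\lambda_2k}{\eta^2M'} .
\]
By \eqref{eq:M} and the bounds on $|\alpha|$ in \eqref{eq:rep}, each term is at most $\omega^2/3$.

\emph{Step 4: sample size and validation.}
If $\omega\|e\|+\nu(e)\le1$, then
\[
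\lb Z,e\rb\le\frac{\|\Pi_{U^\perp}Z\|}\omega+\frac{\max_j|\lb\phi_j,\Pi_UZ\rb|}\theta .
\]
As $\dim U^\perp\le k_0+6$, this gives $W^2\le Ck_0L/\eps$. By Lemma \ref{lem:risk}, for all $n\ge Ck_0L/\eps$ our penalty attains $\risk\le(112\omega)^2$ with probability at least $0.9$.

This penalty depends on $w^*$ only through $|\alpha|$ and $\kappa$, so it belongs to a fixed grid of at most $100d\sqrt k/\omega$ penalties. Fit each of them on the training sample and select the fit with the least validation error. Let $(G',z')$ describe the validation sample. By Gaussian and chi-squared tail bounds and a union bound, for $n\ge CL/\eps$, with probability at least $0.9$ the error vector $e=A(w-w^*)$ of every fit satisfies
\[
\tfrac12\|e\|^2\le\|G'e\|^2/n\le2\|e\|^2,\qquad|\lb z',G'e\rb|/n\le\omega\|e\| .
\]
The selected fit then has $\frac12\|e\|^2-2\omega\|e\|\le2(112\omega)^2+224\omega^2$. So $\risk\le(250\omega)^2=\eps/K$ with probability at least $0.8$.
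\end{proof}

\subsection{A Single Target with $\kappa=k$}

The tuned index $\kappa$ in Theorem \ref{thm:sep} is much larger than $k$. For a single target we can dispense with the visible features and use the convex hull of $S_k$ itself. The gains $k$ and $1/\eps$ then occur together.

\begin{proposition}\label{prop:single}
Let $k$ be a multiple of $4$ and let $\eps\le\eps_0$. There are a correlation matrix with $d\le(k/\eps)^C$, a target $w^*\in S_k$ and a number $\lambda_2>0$ such that each of the following holds with probability at least $0.9$. If $n\ge CL/\eps$, the penalty $\frac{\lambda_2}2(\|\cdot\|^{sp}_k)^2$ attains $\risk\le\eps$. If $n\le ckL/\eps^2$, every elastic net solution has $\risk>\eps$.
\end{proposition}

\begin{proof}
Take $F=sp$, $K=s=k_0=1$ and $\sigma=\sqrt L$. Then $m\asymp kL/\eps^2$, and Lemma \ref{lem:frame} supplies vectors satisfying \eqref{eq:frame}. Keep only the groups with cores $\eta\chi_j$ and $\eta\phi_j$, now with $\eta=1/8$ and $M=M'=q=k/2$. Let $w^*$ equal $v_j/(4\sqrt q)$ on the $j$-th group of type 4 and zero elsewhere. Then $w^*\in S_k$ and $Aw^*=\alpha\chi_*$ with $\alpha=\sqrt q/32$.

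In Proposition \ref{prop:det}, Steps 1 and 2 served only to show $\alpha\ge\sqrt q/85$, which now holds directly. The rest of Section \ref{sec:lower} applies unchanged and gives the lower bound.

For the upper bound, apply Section \ref{sec:upper} with this $\alpha$ and with $\bar w=w^*$, $T=\{0\}$, $\beta=\beta'=0$. Now $\sum_j\pi_j=2q=k$ and every $\Gamma_j$ vanishes. So $\kappa=k$, \eqref{eq:gap} gives $\Gamma=0$, and Lemma \ref{lem:risk} applies with $W^2\le CL/\eps$.
\end{proof}

\section{The Largest Possible Gap}\label{sec:conv}

When all of $S_k$ must be learned, the factors $k$ and $1/\eps$ cannot be multiplied. This remains true if the better method is replaced by an arbitrary estimator.

\begin{theorem}\label{thm:conv}
There is an absolute constant $C$ such that, for every correlation matrix $\Sigma$, every $k\le d$ and every $\eps\le1/2$,
\[
\max\{N_{sp}(\eps),N_{el}(\eps)\}\le C\Big(k+\frac1\eps\Big)\log\frac d\eps\cdot N_*(\eps/4).
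\]
\end{theorem}

The proof is a dichotomy. Either all features are close to a low-dimensional subspace, and the Lasso does well, or some $k$ features are well spread, and every estimator needs order $k/\eps$ examples.

\begin{lemma}\label{lem:lasso}
If every column of $A$ is within distance $\Delta$ of a subspace $V$, then for both families
\[
N_F(\eps)\le C\Big(1+\frac{\dim V}\eps+\frac{\Delta^2k\log(2d)}{\eps^2}\Big).
\]
\end{lemma}

\begin{proof}
Projecting $V$ onto the range of $A$, we may assume that $A$ is onto. Let $\omega=\sqrt\eps/112$ and $\lambda=\omega^2/(2\sqrt k)$. Take $R=\lambda\|\cdot\|_1$ in $el$, and $R=\lambda\|\cdot\|_1^2/(2\sqrt k)$ in $sp$ (with $\kappa=1$). Since $\|w^*\|_1\le\sqrt k$, both satisfy
\[
R(w)-R(w^*)\ge\lambda\|w\|_1-\lambda\sqrt k\ge\lambda\|w-w^*\|_1-\omega^2 .
\]
So Lemma \ref{lem:risk} applies with $\bar w=w^*$ and $\nu(e)=\lambda\min\{\|t\|_1:At=e\}$. Splitting $Z$ along $V$ and $V^\perp$ gives $W\le\sqrt{\dim V}/\omega+\Delta\sqrt{2\log(2d)}/\lambda$.
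\end{proof}

In Theorem \ref{thm:sep}(a), every column is within $\sqrt\eps$ of the six-dimensional span of $f$ and $H_0$. The lower bound there is thus tight up to a constant.

\begin{proof}[{\bf Proof of Theorem \ref{thm:conv}}]
If $\|Aw\|^2\le\eps/2$ on $S_k$, then a large enough penalty, chosen from the data, shows that $N_F(\eps)=1$. Otherwise, take $w\in S_k$ with $\|Aw\|^2=\eps/2$. An estimate with $\risk\le\eps/4$ distinguishes the targets $\pm w$, whose Kullback--Leibler divergence on $2n$ examples is $2n\eps$. By Pinsker's inequality,
\begin{equation}\label{eq:two}
N_*(\eps/4)\ge1/(4\eps).
\end{equation}

Select columns of $A$ greedily, each as far as possible from the span of those before it. Let $1=r_1\ge r_2\ge\cdots$ be these distances, extended by zeros. Put $\Delta=512\sqrt\eps$ and $J=\max\{0,\lceil\log_2(1/\Delta)\rceil\}$.

Suppose first that $r_{Jk+1}\le\Delta$. Then every column is within $\Delta$ of a subspace of dimension at most $Jk$. Lemma \ref{lem:lasso} gives $N_F(\eps)\le Ck\log(d/\eps)/\eps$, and the claim follows from \eqref{eq:two}.

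Suppose instead that $r_{Jk+1}>\Delta\ge2^{-J}$. Then some $0\le i<J$ has $r_{(i+1)k+1}\ge r_{ik+1}/2$. Take the $k$ columns selected in steps $ik+1,\dots,(i+1)k$, project them orthogonally to the first $ik$ columns, and divide by $r_{ik+1}$. The singular values $\sigma_1\ge\dots\ge\sigma_k$ of the resulting matrix satisfy $\sum_j\sigma_j^2\le k$ and $\prod_j\sigma_j\ge2^{-k}$. Let $\ell=\lceil k/2\rceil$. Since $t\le\exp(t^2/2)$, we have $\prod_{j<\ell}\sigma_j\le2^k$. Hence $\sigma_\ell^{k-\ell+1}\ge4^{-k}$, and $\sigma_\ell\ge1/16$.

Projection does not increase singular values, so $AS_k$ contains an $\ell$-dimensional ball of radius $\Delta/16=32\sqrt\eps$ centered at the origin. By comparing volumes, this ball contains $16^\ell$ points at mutual distances greater than $2\sqrt\eps$. An estimate with $\risk\le\eps/4$ identifies the target among them. Each has divergence at most $1024n\eps$ from the zero target, so Fano's inequality gives
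\[
\tfrac34\,\ell\log16\le1024n\eps+\log2 .
\]
Thus $N_*(\eps/4)\ge ck/\eps$. Lemma \ref{lem:lasso}, with $V=\{0\}$ and distance $1$, gives $N_F(\eps)\le Ck\log(2d)/\eps^2$, and the claim follows again.
\end{proof}

Combining Theorem \ref{thm:conv} with Theorem \ref{thm:sep} for $K=4$, we obtain the following. For $k\ge4$ and $\eps\le\eps_0$, and for either ordering of the two families,
\[
c\Big(k+\frac1{\eps\log(k/\eps)}\Big)\ \le\ \sup_\Sigma\frac{N_{F'}(\eps)}{N_F(\eps/4)}\ \le\ C'\Big(k+\frac1\eps\Big)\log\frac k\eps,
\]
where $\Sigma$ ranges over correlation matrices of dimension at most $(k/\eps)^C$.

\section{Summary}

We showed that, on a given Gaussian distribution, the $k$-support norm can reduce the sample complexity of the elastic net by a factor of $k+1/\eps$, up to logarithms, and that no estimator can gain more. The elastic net can beat the $k$-support norm by the same factor, so neither method is a safe substitute for the other. The difference comes from the subgradients of the two penalties, which are not controlled by the $\sqrt2$ comparison of their values. Since both families contain the Lasso, our examples also give correlation structures on which each improves on the Lasso for the whole class $S_k$.

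The examples rely on many repeated features, and we have not optimized the constants. They mark the limits of the comparison, and need not reflect typical data. It remains open to determine the exact logarithmic factors, and to decide whether the $k$-support norm with $\kappa$ fixed at $k$ can have a large advantage on all of $S_k$, as it does on the target of Proposition \ref{prop:single}.

\begin{thebibliography}{99}
\bibitem{afs} A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. \emph{NIPS}, 2012. arXiv:1204.5043.
\bibitem{ccb} S. Chatterjee, S. Chen and A. Banerjee. Generalized Dantzig selector: application to the $k$-support norm. \emph{NIPS}, 2014. arXiv:1406.5291.
\bibitem{dhl} A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 2017. arXiv:1402.1700.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
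\bibitem{irksn} W. de Vazelhes, B. Mukhoty, X.-T. Yuan and B. Gu. Iterative regularization with $k$-support norm: an important complement to sparse recovery. arXiv:2401.05394, 2024.
\bibitem{fs} R. Foygel and N. Srebro. Fast-rate and optimistic-rate error bounds for $\ell_1$-regularized regression. Technical report, 2011.
\bibitem{jy} J. Jia and B. Yu. On model selection consistency of the elastic net when $p\gg n$. \emph{Statistica Sinica}, 2010.
\bibitem{kb} G. Kur and P. Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of $2$-uniform convexity. arXiv:2603.28956, 2026.
\bibitem{lmpv} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem{mps} A. McDonald, M. Pontil and D. Stamos. New perspectives on $k$-support and cluster norms. \emph{JMLR}, 2016. arXiv:1512.08204.
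\bibitem{owen} A. Owen. A robust hybrid of lasso and ridge regression. \emph{Contemporary Mathematics}, 443, 2007.
\bibitem{pm} R. Pathak and C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382, 2024.
\bibitem{pwe} M. Pilanci, M. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. \emph{Mathematical Programming}, 2015.
\bibitem{tg} Y. Traonmilin and R. Gribonval. Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all. arXiv:1510.00504, 2015.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zwj} Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electronic Journal of Statistics}, 2017. arXiv:1503.03188.
\bibitem{zh} H. Zou and T. Hastie. Regularization and variable selection via the elastic net. \emph{Journal of the Royal Statistical Society B}, 2005.
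\end{thebibliography}

\end{document}
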